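\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\relu}[1]{[#1]_{+}}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textit{#1}\enspace}

\title{A Minimal ReLU Classifier at and beyond the Edge of Stability:\\
Implicit Bias from a Scalar Drift Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact descriptions of gradient descent (GD) with large learning rates are
available for very few neural networks. Nguyen, Yadav, Mody and Schmidt recently
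obtained one for a two-neuron ReLU classifier on three points that are not
linearly separable. For every constant step size, they determine the parameters
up to $o(1)$, provided GD stays in a certain cone. We give a short,
self-contained proof of this theorem under the same hypotheses. The proof uses
no potential function and no convergence theory for subgradient methods. It
reads the limit from the signs of a few scalar updates, all governed by the
ratio of the two logistic residuals. With one more lemma, it also proves their
theorem for the increasing step sizes $\eta_t=\kappa|w_t|$ on its whole range
$0<\kappa\le1/4$. Both theorems are cases of a single formula in the cumulative
step size.
\end{abstract}

\section{INTRODUCTION}

Neural networks are often trained at the \emph{edge of stability} (EoS), with
steps too large for the loss to decrease monotonically \citep{cohen2021}.
Arguments built on the descent lemma then fail, and it becomes hard to say which
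solution GD selects. \citet{nguyen2026} settle this for the network
\begin{equation}\label{eq:model}
f_\theta(x)=\relu{wx+b}+\relu{-wx+b}+g,\qquad \theta=(w,b,g),
\end{equation}
trained with logistic loss on the inputs $-1,0,1$ with labels $+1,-1,+1$. Their
main result (Theorem~4.5 there) concerns any constant step size $\eta$ and any
trajectory that stays in the cone $|w|>|b|$. It states that
\[
(|w_t|,b_t,g_t)=(2,0,-1)\log(\eta t)+(-\log3,\,0,\,\log3)+o(1).
\]
Their Theorem~5.3 is the counterpart for $\eta_t=\kappa|w_t|$.

The only proofs we know of are the original ones. They split the iterate along
and across the max-margin direction, bound the transverse part, and show that it
follows a perturbed subgradient method on a nonsmooth convex potential. This
takes six lemmas for constant steps. Increasing steps take seven more lemmas and
two more potentials. Since the model has three parameters, it is natural to ask:

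\begin{center}
\emph{Can the limit be read directly from the update equations?}
\end{center}

We show that it can. The argument has three parts.

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{One ratio and one linear form.} In units of the increment of
$|w|$, each update depends only on the sign of $b$ and on the ratio $\rho$ of
the two residuals. The form $y=|w|-b+2g$ increases whenever it is at most $2/5$,
on both sides of the ReLU kink and for every step size
(Lemma~\ref{lem:dynamics}). This is the key observation.
\item \textbf{Constant step sizes.} Lower bounds on $y$ and $b$ make the margin
at $x=\pm1$ diverge. Positivity of $y$ then forces $b\to0$, and after that
$|w|+2g\to\log3$. Summing the update of $|w|$ gives the main theorem
(Theorem~\ref{thm:implicit}).
\item \textbf{Beyond EoS.} Only the divergence of the margin and the vanishing
of the increments of $|w|$ need a separate proof for increasing steps.
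Lemma~\ref{lem:adaptive} supplies both, and Theorem~\ref{thm:adaptive} follows.
\end{itemize}

The two theorems are due to \citet{nguyen2026}; our contribution is the proof.
It is given in full in the appendices and relies on no cited result.

\section{RELATED WORK}

\textbf{Logistic regression.} For separable data and small steps,
\citet{soudry2018} show that GD grows like $\log t$ times the max-margin vector,
and they identify the limit of the remainder for nondegenerate data.
\citet{wu2023} treat every constant step size through the orthogonal
decomposition that \citet{nguyen2026} adapt. \citet{feng2026} use such a
decomposition for the nonsmooth adversarial logistic loss. They bound the
orthogonal part by $O(\log\log t)$, which determines the direction but not a
constant term.

\textbf{Scalar arguments.} A sequence with a restoring drift and bounded jumps
cannot escape. Our Lemma~\ref{lem:drift} is a version of this folklore
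principle. \citet[Section~5]{wu2023} use the principle on a two-point example,
and \citet{crawshaw2026} follow scalar oscillations to bound the length of the
unstable phase in two dimensions. What is new here is a choice of coordinates to
which it applies across the ReLU kink.

\textbf{The minimal ReLU classifier.} Table~\ref{tab:compare} shows which parts
of the original proofs we replace. We keep several elementary ingredients of
\citet{nguyen2026} and reprove them: the gradient formula, the arguments for
cone invariance and for $|w_t|\to\infty$ (their Lemmas~B.1, 4.1 and~F.1), the
device of summing the increments of an exponentiated coordinate, and the passage
from the parameters to $f_\theta$. Our coordinate $q$ is theirs multiplied by
$\sqrt5$.

\begin{table}[ht]
\centering\small
\caption{The two proofs. Lemma numbers in the middle column refer to
\citet{nguyen2026}.}
\label{tab:compare}
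\smallskip
\begin{tabular}{p{0.19\textwidth}p{0.41\textwidth}p{0.29\textwidth}}
\toprule
Task & Original proof & This proof\\
\midrule
Control large steps & Rotated basis, margin offset, and a norm estimate
(D.1--D.3) & $y,b\ge-2\eta$ (Lemma~\ref{lem:margin})\\[3pt]
Find the limit & Convex potential, error expansions, a preliminary growth rate,
and a perturbed subgradient method (4.4, D.4, D.5) & Signs of $6-\rho$, $1-\rho$
and $3-\rho$ (Proposition~\ref{prop:criterion})\\[3pt]
Allow growing steps & Average-loss bound and two further potentials (F.2--F.6) &
Endpoint margin at least $|w|/20$ (Lemma~\ref{lem:adaptive})\\
\bottomrule
\end{tabular}
\end{table}

\section{PROBLEM SETUP}\label{sec:setup}

This section rewrites GD in convenient coordinates and states our one
convergence tool. Proofs are in Appendix~\ref{app:setup}.

\paragraph{Notation.}
Write $\relu z=\max\{z,0\}$, $\sigma(z)=1/(1+e^{-z})$ and
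$\ell(z)=\log(1+e^{-z})$. For a sequence $(z_t)$ we often drop the index, and
write $z=z_t$, $z'=z_{t+1}$ and $\Delta z=z'-z$. All limits are as $t\to\infty$
along a fixed trajectory. The symbol $\sim$ means that the ratio tends to $1$,
and ``eventually'' means for all sufficiently large $t$.

\paragraph{Setup.}
The objective and the iteration are
\[
\cL(\theta)=\ell(f_\theta(-1))+\ell(-f_\theta(0))+\ell(f_\theta(1)),\qquad
\theta_{t+1}=\theta_t-\eta_t\nabla\cL(\theta_t),
\]
where $\eta_t>0$ and the derivative of the ReLU at $0$ is taken to be $0$.

\begin{definition}[Active cone and coordinates]
Let $W=|w|$. The \emph{active cone} is $\cC=\{\theta:W>|b|\}$. On $\cC$, the
endpoint margin, the middle margin and their residuals are
\[
u=W+b+g,\qquad v=-2\relu b-g,\qquad B=\sigma(-u),\qquad A=\sigma(-v).
\]
We also set $I=\mathbf 1\{b>0\}$ and
\[
h=2\eta B,\qquad \rho=A/B,\qquad q=W+2g,\qquad y=q-b,\qquad d=u-v.
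\]
\end{definition}

Thus $h>0$ and $0<h\rho=2\eta A<2\eta$. Direct substitution gives
\begin{gather}
2u=W+y+3b,\qquad d=y+2b+2\relu b=q+b+2\relu b,\label{eq:margins}\\
\frac1\rho=\frac{1+e^v}{1+e^u}=B+(1-B)e^{-d}.\label{eq:ratio}
\end{gather}
In particular, $\rho$ always lies between $1$ and $e^d$.

\begin{lemma}[Scalar dynamics]\label{lem:dynamics}
If $\theta_t\in\cC$, then
\begin{equation}\label{eq:updates}
\Delta W=h,\qquad \Delta b=h(1-\rho I),\qquad \Delta q=h(3-\rho),\qquad
\Delta y=h\bigl(2-\rho(1-I)\bigr).
\end{equation}
Moreover, $\Delta u\le3h$, and
\begin{equation}\label{eq:alternative}
\text{either}\quad\Delta y\ge h/2,\qquad\text{or}\quad b\le0\ \text{ and }\ y>2/5.
\end{equation}
Consequently,
\begin{equation}\label{eq:floors}
y'\ge\min\{y+h/2,\ 2/5-h\rho\},\qquad b'\ge\min\{b+h,\ -h\rho\}.
\end{equation}
\end{lemma}

Each inequality in \eqref{eq:floors} says that a sequence either rises by a
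fixed multiple of $h$ or lands above a floor. The next lemma exploits this
pattern.

\begin{lemma}[Drift]\label{lem:drift}
Let $h_t>0$ with $\sum_th_t=\infty$, let $(z_t)$ be a real sequence, and let
$a\in\mathbb R$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=0pt]
\item If for some $c>0$ we eventually have $z'\ge\min\{z+ch,a\}$, then
eventually $z\ge a$.
\item Suppose $\Delta z\to0$. Suppose also that for each $\varepsilon>0$ there
is $c>0$ such that, eventually, $\Delta z\ge ch$ whenever $z\le a-\varepsilon$
and $\Delta z\le-ch$ whenever $z\ge a+\varepsilon$. Then $z_t\to a$.
\end{enumerate}
\end{lemma}

\section{CONSTANT STEP SIZES}\label{sec:constant}

We first show that the endpoint margin diverges, and then deduce the exact
asymptotics. Proofs are in Appendix~\ref{app:constant}.

\subsection{Cone Invariance and Margin Growth}

The main theorem assumes that GD stays in $\cC$. For completeness, we include
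the two sufficient conditions for this found by \citet{nguyen2026}.

\begin{lemma}[Cone invariance]\label{lem:invariance}
A step from $\theta_t\in\cC$ ends in $\cC$ if \textup{(I1)} $\eta_t\le W_t/2$,
or if \textup{(I2)} $\eta_t\le1$ and $2g_t<W_t+b_t$. For a constant step size
and $\theta_0\in\cC$, either condition at time $0$ persists at all times.
\end{lemma}

The next lemma does not need these conditions. Its margin bound comes from
inserting the floors \eqref{eq:floors} into $2u=W+y+3b$.

\begin{lemma}[Margin growth]\label{lem:margin}
Suppose $\theta_t\in\cC$ for all $t$ and $\sum_t\eta_t=\infty$. Then
$W_t\to\infty$. If also $\eta_t\le\bar\eta$ for all $t$, then eventually
$u_t\ge W_t/2-4\bar\eta$.
\end{lemma}

\subsection{Implicit Bias}

The following criterion holds for arbitrary positive step sizes. They enter the
conclusion only through their sum $S_t=\sum_{s<t}\eta_s$.

\begin{proposition}[Asymptotics in the cumulative step size]\label{prop:criterion}
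Suppose $\theta_t\in\cC$ for all $t$, $u_t\to\infty$, and $h_t\to0$. Then
$S_t\to\infty$, and:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=0pt]
\item $(W_t,b_t,g_t)=(2,0,-1)\log S_t+(-\log3,0,\log3)+o(1)$.
\item $u_t=\log S_t+o(1)$, $v_t=\log(S_t/3)+o(1)$, and $\cL(\theta_t)\sim5/S_t$.
\item $f_{\theta_t}(x)=(2|x|-1)\log S_t+(1-|x|)\log3+o(1)$, uniformly for
$|x|\le1$.
\end{enumerate}
\end{proposition}

The proof follows the signs in \eqref{eq:updates}. The gap $d$ falls when
$\rho>6$, so $\rho$ stays bounded and all increments vanish. Then $y$ stays
above a positive constant, so $\rho>1$ whenever $b>0$, and $b$ is pushed to zero
from both sides. Finally $\rho\sim e^q$, and $\Delta q=h(3-\rho)$ pushes $q$ to
$\log3$. None of these steps needs a growth rate or the summability of an error
term.

Together with Lemma~\ref{lem:margin}, this gives the main theorem.

\begin{theorem}[Implicit bias; Theorem~4.5 of \citealp{nguyen2026}]\label{thm:implicit}
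Run GD with any constant step size $\eta>0$, and assume that every iterate lies
in $\cC$. (It suffices that $\theta_0\in\cC$ satisfy \textup{(I1)} or
\textup{(I2)}.) Then:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=0pt]
\item $(|w_t|,b_t,g_t)=(2,0,-1)\log t+\bigl(\log\frac{\eta^2}{3},0,\log\frac3\eta\bigr)+o(1)$,
and hence $(|w_t|,b_t,g_t)/\|\theta_t\|\to(2,0,-1)/\sqrt5$.
\item $\cL(\theta_t)\sim5/(\eta t)$.
\item $f_{\theta_t}(x)=(2|x|-1)\log(\eta t)+(1-|x|)\log3+o(1)$, uniformly for
$|x|\le1$. The margins satisfy $u_t=\log(\eta t)+o(1)$ and
$v_t=\log(\eta t/3)+o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Bounded schedules]
The same proof gives the conclusions of Proposition~\ref{prop:criterion} for
every bounded schedule with $\sum_t\eta_t=\infty$ whose iterates stay in $\cC$.
The schedule may be arbitrarily irregular.
\end{remark}

\section{BEYOND EDGE OF STABILITY}\label{sec:beyond}

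We now take $\eta_t=\kappa W_t$. A single step can then be comparable to $W$,
and the bound $h\rho<2\eta$ is too crude. The remedy is that $h\rho$ is large
only when the middle margin is small, and then $y+3b$ starts high enough to
absorb the step. Proofs are in Appendix~\ref{app:adaptive}.

\begin{lemma}[Margin growth with increasing steps]\label{lem:adaptive}
If $\theta_0\in\cC$ and $\eta_t=\kappa W_t$ with $0<\kappa\le1/4$, then all
iterates lie in $\cC$, $W_t\to\infty$, and eventually $u_t\ge W_t/20$.
\end{lemma}

Proposition~\ref{prop:criterion} therefore applies again, and only $S_t$ remains
to be computed.

\begin{theorem}[Increasing steps; Theorem~5.3 of \citealp{nguyen2026}]\label{thm:adaptive}
Under the hypotheses of Lemma~\ref{lem:adaptive}, with
$R_t=\log(2\kappa t\log t)$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=0pt]
\item $(|w_t|,b_t,g_t)=(2R_t-\log3,\,0,\,-R_t+\log3)+o(1)$, and hence
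$(|w_t|,b_t,g_t)/\|\theta_t\|\to(2,0,-1)/\sqrt5$.
\item $\cL(\theta_t)\sim5/(2\kappa t\log t)$.
\item $f_{\theta_t}(x)=(2|x|-1)R_t+(1-|x|)\log3+o(1)$, uniformly for $|x|\le1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Average loss]
The original proof first establishes $W_T=O(\log T)$ and an average loss of
$O(\log T/T)$ (Theorem~5.2 there). Here these bounds are consequences. Part~(a)
gives the first, and summing~(b) gives
$\frac1T\sum_{t<T}\cL(\theta_t)\sim5\log\log T/(2\kappa T)$.
\end{remark}

\section{CONCLUSION}

The implicit bias of the classifier \eqref{eq:model} follows from the signs of
its scalar updates. The kink at $b=0$ is an obstacle for a potential-based
proof. Here it helps, because once $y$ is bounded below by a positive constant
the updates on both sides point toward it. Constant and increasing steps differ
only in how the endpoint margin is bounded from below and in the value of $S_t$.

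\paragraph{Limitations and future work.}
The argument is asymptotic and does not recover the explicit finite-time
constants of \citet{nguyen2026}. We do not settle their question about
$1/4<\kappa\le1/2$. Our coordinates are also specific to this model, and the
orthogonal decomposition may be the better tool for wider networks.

\subsection*{AI use statement}
The proofs and the text were produced by an AI system (Claude, Anthropic). No
step relies on a numerical experiment.

\appendix

\section{PROOFS FOR THE PROBLEM SETUP}\label{app:setup}

\begin{proof}[Proof of Lemma~\ref{lem:dynamics}]
On $\cC$, the preactivations at $x=\pm1$ are $b+W>0$ and $b-W<0$, and both
preactivations at $x=0$ equal $b$. So $\cL=2\ell(u)+\ell(v)$. The derivative of
$\ell$ at $z$ is $-\sigma(-z)$, and therefore
\[
\Delta w=2\eta B\operatorname{sign}(w),\qquad
\Delta b=2\eta(B-AI),\qquad \Delta g=\eta(2B-A).
\]
These give \eqref{eq:updates}, and then
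$2\Delta u=\Delta W+\Delta y+3\Delta b\le6h$.

If $b>0$ or $\rho\le3/2$, then $\Delta y\ge h/2$. Otherwise $b\le0$ and
$e^d\ge\rho>3/2$ by \eqref{eq:ratio}, so $y\ge y+2b=d>\log(3/2)>2/5$. This
proves \eqref{eq:alternative}. Since $\Delta y\ge-h\rho$, the bound on $y'$
follows. Finally, $b'=b+h$ if $b\le0$, and $b'>-h\rho$ if $b>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
(i) Discard the times before the hypothesis starts to hold. Then $z\ge a$
implies $z'\ge a$. If the sequence never reached $[a,\infty)$, every step would
satisfy $z'\ge z+ch$, so $z_t\to\infty$, a contradiction.

(ii) Eventually $|\Delta z|\le\varepsilon$, and then
$z'\ge\min\{z+ch,\,a-2\varepsilon\}$. By (i), eventually $z\ge a-2\varepsilon$.
The same argument for $-z$ gives $z\le a+2\varepsilon$ eventually.
\end{proof}

\section{PROOFS FOR CONSTANT STEP SIZES}\label{app:constant}

\subsection{Cone Invariance and Margin Growth}

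\begin{proof}[Proof of Lemma~\ref{lem:invariance}]
Put $s=W+b>0$. By \eqref{eq:updates}, $W-b$ does not decrease, and $s$ increases
if $b\le0$. It remains to show $\Delta s>-s$ when $b>0$, in which case
$\Delta s=-2\eta(A-2B)$. Under (I1), $\Delta s>-2\eta\ge-W>-s$. Under (I2), we
have $-v<u<3s/2$, so
\[
A-2B<3\sigma(3s/2)-2\le s/2,
\]
and $\Delta s>-\eta s\ge-s$. For the last displayed inequality, note that on
$[0,\infty)$ the concave function $3\sigma(z)-2$ lies below its tangent at
$\log7$, which is $\frac58+\frac{21}{64}(z-\log7)\le z/3$. With a constant step
size the conditions persist, because $\Delta W>0$ and
$\Delta(s-2g)=h\rho(1-I)\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
The sequence $W_t$ increases. If it were bounded, then $\Delta u\le3\Delta W$
would bound $u_t$ from above, so $\inf_tB_t>0$ and
$\sum_t\Delta W_t=2\sum_t\eta_tB_t=\infty$, a contradiction. Hence
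$W_t\to\infty$, that is, $\sum_th_t=\infty$.

If $\eta_t\le\bar\eta$, then $h\rho<2\bar\eta$. By \eqref{eq:floors} and
Lemma~\ref{lem:drift}(i), eventually $y\ge-2\bar\eta$ and $b\ge-2\bar\eta$.
Hence $2u=W+y+3b\ge W-8\bar\eta$.
\end{proof}

\subsection{Implicit Bias}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Since $u_t\to\infty$ and $\Delta u\le3h\le6\eta$, we have $B_t\to0$,
$\sum_th_t=\infty$ and $S_t\to\infty$.

\proofstep{Step 1 (all increments vanish).}
The map $b\mapsto b+2\relu b$ is increasing and $3$-Lipschitz, and
$\Delta b\le h$. So \eqref{eq:margins} gives
\[
\Delta d\le\Delta q+3h=h(6-\rho).
\]
If $\rho\ge7$, then $\Delta d\le-h$. If $\rho<7$, then $e^{-d}>1/7-B$ by
\eqref{eq:ratio}, so $d'\le d+6h\le\log7+o(1)$, which is eventually below $2$.
Lemma~\ref{lem:drift}(i), applied to $-d$, shows that eventually $d\le2$. Now
\eqref{eq:ratio} yields
\begin{equation}\label{eq:rho}
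e^d/\rho=1+B(e^d-1)\to1.
\end{equation}
Thus $\rho$ is bounded, and $h\rho$, $\Delta b$ and $\Delta q$ all tend to zero.

\proofstep{Step 2 ($b_t\to0$).}
Since $h\rho\to0$, \eqref{eq:floors} and Lemma~\ref{lem:drift}(i) give $y\ge1/3$
eventually. At late times with $b>0$, we therefore have $d=y+4b>1/3$. As
$e^{1/3}>4/3$, \eqref{eq:rho} then gives $\rho\ge4/3$, so $\Delta b\le-h/3$. When
$b\le0$, we have $\Delta b=h$. By Lemma~\ref{lem:drift}(ii), $b_t\to0$.

\proofstep{Step 3 ($q_t\to\log3$).}
Now $d=q+o(1)$, so $\rho\sim e^q$. Fix $\varepsilon>0$. At late times,
$q\le\log3-\varepsilon$ implies $\rho\le3e^{-\varepsilon/2}$, and
$q\ge\log3+\varepsilon$ implies $\rho\ge3e^{\varepsilon/2}$. Since
$\Delta q=h(3-\rho)$, Lemma~\ref{lem:drift}(ii) gives $q_t\to\log3$.

\proofstep{Step 4 (summation).}
Using $h\to0$, $B\sim e^{-u}$ and $u=W/2+q/2+b$,
\[
\Delta\bigl(e^{W/2}\bigr)=e^{W/2}\bigl(e^{h/2}-1\bigr)
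\sim\eta Be^{W/2}\sim\eta e^{-q/2-b}\sim\eta/\sqrt3 .
\]
Since $S_t\to\infty$, summing gives $e^{W_t/2}\sim S_t/\sqrt3$. Hence
\[
W_t=2\log S_t-\log3+o(1),\qquad g_t=\frac{q_t-W_t}2=-\log S_t+\log3+o(1),
\]
which proves (a). Substituting into the definitions of $u$ and $v$ gives the
margins in (b), and $\cL\sim2e^{-u}+e^{-v}\sim5/S_t$. Part (c) follows from (a),
because the ReLU is $1$-Lipschitz and so $|f_\theta(x)-W|x|-g|\le2|b|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:implicit}]
Lemma~\ref{lem:margin} gives $u_t\to\infty$, and hence
$h_t=2\eta\sigma(-u_t)\to0$. Apply Proposition~\ref{prop:criterion} with
$S_t=\eta t$. The parenthetical statement is Lemma~\ref{lem:invariance}.
\end{proof}

\section{PROOFS FOR THE ADAPTIVE SCHEDULE}\label{app:adaptive}

\begin{proof}[Proof of Lemma~\ref{lem:adaptive}]
Condition (I1) holds at every step, so the iterates stay in $\cC$. Since
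$\eta_t\ge\kappa W_0$, Lemma~\ref{lem:margin} gives $W_t\to\infty$, that is,
$\sum_th_t=\infty$.

\proofstep{Step 1 (the size of a downward step).}
We have $WA\le\relu{W-2v}+We^{-W/4}$. To see this, use $A\le1$ if $v\le0$,
$A\le1/2$ if $0<v\le W/4$, and $A\le e^{-W/4}$ if $v>W/4$. Also $h\rho\le WA/2$,
and $W-2v=y+b+4\relu b$ by \eqref{eq:margins}. Hence
\begin{equation}\label{eq:jump}
h\rho\le\tfrac12W\qquad\text{and}\qquad
h\rho\le\tfrac12\bigl[\,y+b+4\relu b\,\bigr]_++o(1).
\end{equation}

\proofstep{Step 2 (floors for $b$ and $y$).}
By \eqref{eq:floors}, \eqref{eq:jump} and induction,
$b_t\ge\min\{b_0,-W_t/2\}$. So eventually $b\ge-W/2$. In the second case of
\eqref{eq:alternative}, the bound \eqref{eq:jump} gives
$y'\ge y-h\rho\ge y/2-o(1)\ge1/5-o(1)$. So eventually $y\ge1/6$, by
Lemma~\ref{lem:drift}(i).

\proofstep{Step 3 (the endpoint margin).}
Let $z=y+3b=2u-W$. By \eqref{eq:updates},
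\[
\Delta z=5h-(1+2I)h\rho .
\]
If $\rho\le1$, then $\Delta z\ge2h$. If $\rho>1$, then $d>0$ by
\eqref{eq:ratio}, and at late times there are two cases.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item If $b\le0$, then $y+b\ge y+2b=d>0$. By \eqref{eq:jump} and Step~2,
\[
z'\ge y+3b-\tfrac12(y+b)-o(1)=\tfrac12(d+3b)-o(1)\ge-\tfrac34W-o(1).
\]
\item If $b>0$, add the two bounds in \eqref{eq:jump} with weights $9/5$ and
$6/5$. This gives $3h\rho\le\frac9{10}W+\frac35(y+5b)+o(1)$, so
\[
z'\ge y+3b-3h\rho\ge-\tfrac9{10}W+\tfrac25y-o(1).
\]
\end{itemize}
Since $W\to\infty$ and $y\ge1/6$, both cases eventually give
$z'\ge-\frac9{10}W\ge-\frac9{10}W'$. Apply Lemma~\ref{lem:drift}(i) to
$z+\frac9{10}W$, with $a=0$ and $c=2$. It shows that eventually
$2u=W+z\ge W/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
By Lemma~\ref{lem:adaptive}, $u_t\to\infty$, and eventually
$h_t\le W_te^{-W_t/20}$, which tends to zero. So
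Proposition~\ref{prop:criterion} applies, and it gives
$\Delta S=\kappa W\sim2\kappa\log S$. In particular, $S'/S\to1$. The derivative
of $s/\log s$ is asymptotic to $1/\log s$, so the mean value theorem yields
$\Delta(S/\log S)\to2\kappa$. Hence $S_t/\log S_t\sim2\kappa t$. Taking
logarithms gives $\log S_t\sim\log t$, and therefore
\[
S_t\sim2\kappa t\log t,\qquad \log S_t=R_t+o(1).
\]
Substituting into Proposition~\ref{prop:criterion} proves (a)--(c).
\end{proof}

\end{document}
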